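# Minimax-optimal causal representation learning from logarithmically many unknown interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal representation learning seeks to recover latent variables and their causal graph from mixtures observed in several interventional environments. Many identifiability theorems are available, but the best attainable accuracy has remained open even for linear Gaussian models. We determine it when each environment perturbs an unknown random set of latent variables and each variable can be perturbed at two or more strengths. For $d$ latent variables and any well-conditioned acyclic model, $O(\log d)$ environments with $O(d)$ samples each suffice to recover all targets exactly in polynomial time. The representation and the edge weights are then estimated with squared error $O(d/N)$ per variable, where $N$ is the total sample size. No design does better, even with known targets. We also show that single-node designs lose a factor of $d$, that order $\log d$ environments are necessary, and that with only one strength the squared error cannot decay faster than $N^{-1/2}$.

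## 1 Introduction

Perturbation experiments often measure a system only indirectly. In a cellular screen, for example, a treatment may act on several regulatory programs at once, while the recorded expression levels are mixtures of those programs. The analyst would like to recover the programs, their causal relations, and the targets of each treatment.

The linear Gaussian model is the basic test case for this task. Squires et al. (2023) showed that it is identified by one perfect single-node intervention per latent variable. They left two questions open: how to handle interventions with many targets, and how to obtain statistical lower bounds together with efficient algorithms that match them. Lee et al. (2026) recently gave finite-sample guarantees with only logarithmically many unknown multi-node interventions. To our knowledge, matching upper and lower bounds have not been obtained.

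The difficulty is that a multi-node intervention changes the distribution in many directions at once. With fewer environments than latent variables, linear combinations of environments cannot isolate every node. Methods that remove one node at a time may also accumulate error along long causal paths.

### 1.1 Our contributions

We answer both questions for well-conditioned models in which each node has a fixed number $m\ge2$ of intervention strengths. The targets, the strengths, and the probabilities with which they occur are all unknown.

First, we give a polynomial-time estimator that uses $O(\log d)$ random environments, recovers the targets exactly, and attains squared error $O(d/N)$. The graph may be dense and deep, and its edges may be arbitrarily weak. If the edges are bounded away from zero, the graph is recovered exactly from $O(d\log d)$ samples in total.

Second, we prove that the rate $d/N$ is optimal over all designs, even when the targets are revealed. Designs with at most $s$ targets per environment incur error of order at least $d^2/(sN)$. A few multi-node environments are therefore more informative per sample than single-node environments, by a factor of $d$.

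Third, we show that a second strength is necessary for this rate. With one strength, as in the identifiability theorem of Squires et al. (2023), every estimator has worst-case squared error of order at least $N^{-1/2}$.

### 1.2 Related works

The rank-one expansion of the precision matrix, and the use of differences between precision matrices, are due to Squires et al. (2023). Buchholz et al. (2023) extend their identifiability result to nonlinear mixing. Pairs of interventions on each node appear in the nonparametric theory of von Kügelgen et al. (2023). For multi-node interventions, Varıcı et al. (2024) prove identifiability from at least $d$ environments, and Bing et al. (2024) treat interventions that set variables to constants.

Logarithmic designs go back to Eberhardt et al. (2005) for observed variables. The preprint arXiv:2612.07642 obtains nonlinear identifiability from such designs using paired observations of the same unit, which we do not require.

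Acartürk et al. (2024) give sample-complexity upper bounds for single-node interventions. The closest work is Lee et al. (2026), whose perturbation analysis gives consistent recovery of the targets, mixing matrix and graph from logarithmically many environments. Our advance is the minimax rate, including its dependence on $d$. We do not claim that our model contains theirs.

Two of our tools have classical antecedents. Our search for targets uses the principle that a sum of independent variables with few values is governed by few summands, as in Friedgut et al. (2002). Our refinement step is a form of backfitting (Buja et al., 1989).

## 2 Model

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameter $\kappa$ below.

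### 2.2 Setup

We observe $X=GZ\in\mathbb R^p$, where $Z\in\mathbb R^d$, $d\ge2$, and $G$ is any matrix of rank $d$. Let $A$ be the weighted adjacency matrix of a directed acyclic graph, with $A_{ji}\neq0$ when $i\to j$. Each node has a state $\zeta_j\in\{0,\dots,m\}$, and

$$Z_j=1\{\zeta_j=0\}\sum_iA_{ji}Z_i+\omega_{j\zeta_j}^{1/2}\,\xi_j,\qquad \xi\sim N(0,I_d).$$

State $0$ is the observational mechanism. The other states are perfect interventions with different variances. We fix the scale of $Z_j$ and the names of its states by requiring $1=\omega_{j1}>\dots>\omega_{jm}$. Let $A_\zeta$ be $A$ with the rows of the intervened nodes set to zero.

**Assumption 1 (Conditioning).** For each $j$, the variances $\omega_{j0},\dots,\omega_{jm}$ lie in $[1/\kappa,\kappa]$ and differ pairwise by at least $1/\kappa$. For each $\zeta$, the singular values of $I-A_\zeta$ lie in $[1/\kappa,\kappa]$.

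The second condition holds, for example, whenever $\|A\|\le1-1/\kappa$.

Environment $0$ is observational. Environments $k=1,\dots,K$ have unobserved state vectors $\zeta^k$. Each environment provides $n$ independent samples, so $N=n(K+1)$.

**Assumption 2 (Random targets).** The states $\zeta_j^k$, for $j\le d$ and $1\le k\le K$, are independent, with $\Pr(\zeta^k_j=\ell)=\pi_{j\ell}\ge1/\kappa$.

In particular $\kappa\ge m+1$, which we assume throughout. The estimator knows only $m$ and $\kappa$. For an encoder $\widehat H\in\mathbb R^{d\times p}$ and an estimate $\widehat A$, define

$$L_H=\min_\Pi\frac1d\|\Pi\widehat HG-I\|_F^2,\qquad L_A=\min_\Pi\frac1d\|\Pi\widehat A\Pi^\top-A\|_F^2,$$

where $\Pi$ ranges over signed permutation matrices. Up to constants, $L_H$ is the mean squared error per latent variable of the representation $\widehat HX$.

## 3 Additive Structure of the Precision Matrices

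### 3.1 The noiseless setting

When $n\ge d$, the observational samples span the column space of $G$ almost surely. We first apply a linear map to $\mathbb R^d$ that makes their sample covariance the identity, and we compose the final encoder with this map. Thus we may take $G$ to be square. Set

$$H=G^{-1},\qquad W_0=\Omega_0^{-1/2}(I-A)H,\qquad W_\ell=\Omega_\ell^{-1/2}H\quad(\ell\ge1),$$

where $\Omega_\ell=\mathrm{diag}(\omega_{1\ell},\dots,\omega_{d\ell})$. Note that $W_1=H$. Let $w_{j\ell}^\top$ be row $j$ of $W_\ell$. In state $\zeta$ we have $w_{j\zeta_j}^\top X=\xi_j$, so the precision matrix of $X$ is

$$\Theta(\zeta)=\sum_jw_{j\zeta_j}w_{j\zeta_j}^\top .\tag{1}$$

Write $\Theta_k=\Theta(\zeta^k)$, $\Sigma_k=\Theta_k^{-1}$ and $R=8\kappa^5$.

**Lemma 1 (Additivity and isolation).** *Suppose Assumption 1 holds and the eigenvalues of $\Sigma_0$ lie in $[1/2,2]$.*

1. *All singular values of $W_\ell$ and $\Theta(\zeta)$ are $\asymp1$. Moreover, $\|W_\ell\|\le R$ and $\|H^{-1}\|\le R$.*
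2. *For any matrix $Y$, we have $\langle Y,\Theta(\zeta)\rangle=\sum_jf_j(\zeta_j)$, where $f_j(\ell)=w_{j\ell}^\top Yw_{j\ell}$ and $\sum_j\max_\ell|f_j(\ell)|\lesssim\|Y\|_*$.*
3. *For each $j$ there is a matrix $Y_j$ with $\|Y_j\|_*\le R/2$ such that $\langle Y_j,\Theta(\zeta)\rangle=2\kappa^3/\omega_{j\zeta_j}$ for every $\zeta$. These $m+1$ values differ pairwise by at least $2$.*

Part 3 says that a bounded linear functional reads off the state of any one node, whatever happens to the others. Part 2 says that every bounded functional is a sum of independent contributions. We can therefore look for nodes by looking for functionals that take only $m+1$ values across environments. No causal order is needed.

### 3.2 Deterministic analysis in the noisy setting

Let $\widehat\Sigma_k$ be the uncentered sample covariance, and let $\widehat\Theta_k=\frac{n-d-1}{n}\widehat\Sigma_k^{-1}$. Let $\mathrm{Av}_{j\ell}$ denote the average over $\{1\le k\le K:\zeta_j^k=\ell\}$. Define matrices $\Gamma^{\ell r}$ with zero diagonal by

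$$\Gamma^{\ell r}_{ji}=\mathrm{Av}_{j\ell}\,1\{\zeta_i^k=r\}-\pi_{ir}\qquad(i\ne j).$$

The algorithm of §4 has a tolerance $\eta$ and uses the first $K_0\le K$ environments for its search. We analyze it under three conditions.

- **(D1)** $\|\widehat\Sigma_k-\Sigma_k\|\le\eta$ for $k\ge0$, and $\|\widehat\Theta_k-\Theta_k\|\le\eta$ for $k\ge1$.
- **(D2)** Every pattern of states on at most $2m+2$ nodes has frequency within $\eta$ of its probability, both among environments $1,\dots,K_0$ and among $1,\dots,K$.
- **(D3)** $\|\Gamma^{\ell r}\circ(W_tW_r^\top)\|\le\eta$ for all states $\ell,r,t$.

The final accuracy is governed by the pooled error

$$\varepsilon=\max_{j,\ell}\max\big\{\|\mathrm{Av}_{j\ell}(\widehat\Theta_k-\Theta_k)\|,\ \|\mathrm{Av}_{j\ell}(\widehat\Sigma_k-\Sigma_k)\|\big\}.$$

**Theorem 1 (Exact recovery of the targets).** *There is $\eta_0(\kappa)>0$ with the following property. If $m\ge1$, Assumptions 1–2 hold, and (D1)–(D2) hold with $\eta\le\eta_0$, then the algorithm recovers every state $\zeta_j^k$, up to one permutation of the nodes.*

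**Theorem 2 (Estimation error).** *Suppose in addition that $m\ge2$ and (D3) holds. After decreasing $\eta_0(\kappa)$ if necessary,*

$$L_H+L_A\lesssim\varepsilon^2+N^{-2}.$$

*One signed permutation serves for both losses and the targets. If every nonzero edge weight has magnitude at least a known $\beta\in(0,1]$, and $\eta\le c\beta^2$, then the graph is recovered exactly.*

The tolerance $\eta$ does not appear in the error bound. With $O(\log d)$ environments, the states of different nodes have empirical correlations of constant size, but the resulting interference can be removed completely.

### 3.3 Probabilistic bounds

**Theorem 3 (Upper bound).** *Suppose Assumptions 1–2 hold, and let $\delta\in(0,1/2)$. There is $C_1=C_1(\kappa)$ such that, if*

$$K\ge C_1\log(d/\delta),\qquad n\ge C_1\{d+\log(K/\delta)\},$$

*then with probability at least $1-\delta$ the algorithm with $\eta=\eta_0$ and $K_0=\lceil C_1\log(d/\delta)\rceil$ recovers all states and, for $m\ge2$, satisfies*

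$$L_H+L_A\lesssim\frac{d+\log(1/\delta)}{N}.$$

*For fixed $\kappa$, it uses a number of arithmetic operations polynomial in $p$, $N$ and $1/\delta$. Under the edge condition of Theorem 2, it also recovers the graph when $\eta$ and $C_1$ are allowed to depend on $\beta$.*

For the lower bounds we drop Assumption 2. A *design* is any list of $N$ state vectors, one per sample. It may be random, provided that its law does not depend on the parameters, and it is revealed to the estimator.

**Theorem 4 (Lower bounds).** *Fix any design and any estimator. For each statement below there is a model satisfying Assumption 1 under which the stated inequality has probability at least $1/3$.*

1. *If at most $s$ nodes are targeted in each sample, then $L_H\gtrsim\min\{1,d^2/(sN)\}$.*
2. *$L_A\gtrsim\min\{1,d/N\}$.*
3. *If there are at most $\log_{m+1}(d/2)$ interventional environments, then $L_H\gtrsim1$.*
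4. *If $m=1$, then $L_H\gtrsim N^{-1/2}$.*

Parts 1 and 2, with $s=d$, show that the minimax rate in the regime of Theorem 3 is $d/N$ for $m\geq 2$. Not knowing the targets costs only a constant factor. Part 4 arises because, with one strength, reversing an edge of weight $a$ can change the representation by order $a$ while changing every environment by only order $a^2$.

## 4 Proposed Algorithm

The algorithm finds approximate target patterns, corrects them, and then estimates the mechanisms.

**(i) Search for target patterns.** A *labeling* is a map $\chi:\{1,\dots,K_0\}\to\{0,\dots,m\}$. Let $\mathrm{fr}(\cdot)$ denote frequency among these $K_0$ environments. Accept $\chi$ if each label has frequency at least $1/(2\kappa)$ and there is a *witness* $(Y,y_0,\dots,y_m)$ satisfying

$$\|Y\|_*\le R,\qquad y_{a+1}\ge y_a+1\ \ (a<m),\qquad |\langle Y,\widehat\Theta_k\rangle-y_{\chi(k)}|\le R\eta\ \ (1\le k\le K_0).\tag{2}$$

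This is a convex feasibility problem. Next, simultaneously remove every $\chi$ for which some accepted $\chi'$ and labels $a,b$ satisfy

$$\mathrm{fr}(\chi=a,\chi'\ne b)\le\eta^{1/4},\qquad \mathrm{fr}(\chi\ne a,\chi'=b)>\eta^{1/8}.\tag{3}$$

In words, a class of $\chi$ lies almost entirely within a larger class of $\chi'$. Group the survivors that agree, after renaming labels, outside a set of frequency $\eta^{1/16}$. Keep one representative of each group.

**(ii) Classification of the environments.** Fix a representative $\chi$. For labels $a\neq b$, subtract the mean of $\widehat\Theta_k$ over $\{\chi=a\}$ from its mean over $\{\chi=b\}$. Let $\widehat D_{ab}$ be a best rank-two approximation of this difference, and set

$$\widehat\tau_{ab}=\operatorname*{median}_{k:\chi(k)=a}\ \det(I+\widehat\Sigma_k\widehat D_{ab}).$$

Give each environment $k=0,\dots,K$ the label $a$ for which

$$\mathrm{tr}(\widehat\Sigma_k\widehat D_{ab})>\log\widehat\tau_{ab}\quad\text{for all }b\ne a.\tag{4}$$

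Rename the label of environment $0$ as state $0$. Order the other labels by placing $a$ before $b$ when $\widehat\tau_{ab}>1$. The remaining steps use these recovered states.

**(iii) Backfitting.** Maintain matrices $V_0,\dots,V_m$ with rows $v_{j\ell}^\top$, initially zero. Repeat the following $\lceil\log_2N\rceil$ times. For every $j$ and $\ell\in\{0,2\}$, form

$$M_{j\ell}=(\mathrm{Av}_{j\ell}-\mathrm{Av}_{j1})\Big(\widehat\Theta_k-\sum_{i\ne j}v_{i\zeta_i^k}v_{i\zeta_i^k}^\top\Big).$$

For $\ell\ge1$, let $\widetilde v_{j\ell}$ be a top eigenvector of $M_{j2}$, scaled so that $\widetilde v_{j\ell}^\top(\mathrm{Av}_{j\ell}\widehat\Sigma_k)\widetilde v_{j\ell}=1$. Then let $\widetilde v_{j0}$ be a top eigenvector of $M_{j0}+\widetilde v_{j1}\widetilde v_{j1}^\top$, scaled by the same rule with $\ell=0$. Here "top" refers to the largest eigenvalue. The new $V_\ell$ is the matrix with rows $\widetilde v_{j\ell}^\top$, with its singular values capped at $R$.

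**(iv) Representation and graph.** Return $\widehat H=V_1$. Let $\overline V_1$ be $V_1$ with all singular values below $1/R$ raised to $1/R$, and put $\widehat B=V_0\overline V_1^{-1}$. For $i\ne j$, set $\widehat A_{ji}=-\widehat B_{ji}/\widehat B_{jj}$ if $|\widehat B_{jj}|\ge1/R$. Set all other entries to zero.

If $\beta$ is given, let $\widehat b_j$ minimize $|\widetilde v_{j0}-\sum_ib_i\widetilde v_{i1}|$ subject to $\sum_i|b_i|\le R/\beta$. Declare $i\to j$ when $i\ne j$ and $|\widehat b_{ji}|>\beta/(2\sqrt\kappa)$.

## 5 Conclusion

With at least two intervention strengths, logarithmically many random environments with unknown targets give the same rate as the best design with known targets.

Several questions remain. For one strength we recover the targets and prove a slower lower bound, but we have no matching upper bound. We do not cover continuously varying strengths or environments with fewer than order $d$ samples. Our losses average over the latent variables and do not give the optimal error for the worst one. Finally, the search has a large polynomial degree that depends on $\kappa$, so a practical method would need a faster first step.

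## Appendix A Technical details

Implicit constants never depend on $\eta$, which is taken sufficiently small in terms of $\kappa$.

### A.1 Proof of Lemma 1

Since $W_0^\top W_0=\Sigma_0^{-1}$, the singular values of $W_0$ lie in $[2^{-1/2},2^{1/2}]$. The identity $H=(I-A)^{-1}\Omega_0^{1/2}W_0$ gives $\|H\|,\|G\|\le\sqrt2\kappa^{3/2}$. Part 1 follows from the definition of $W_\ell$ and

$$\Theta(\zeta)=H^\top(I-A_\zeta)^\top\mathrm{diag}(\omega_{j\zeta_j}^{-1})(I-A_\zeta)H.\tag{5}$$

For unit vectors $x,y$, Cauchy–Schwarz gives $\sum_j|w_{j\ell}^\top x||w_{j\ell}^\top y|\le\|W_\ell\|^2$. Summing over $\ell$ and over the singular value decomposition of $Y$ proves part 2.

For part 3, let $u=G(I-A)^{-1}e_j$ and $g=Ge_j$. If $i\ne j$, then $w_{i0}^\top u=0$, and $w_{i\ell}^\top g=0$ for $\ell\ge1$. Thus node $i$ contributes nothing to $u^\top\Theta(\zeta)g$ in any state. By acyclicity, both $I-A$ and its inverse have unit diagonal. Hence $w_{j\ell}^\top u=w_{j\ell}^\top g=\omega_{j\ell}^{-1/2}$ for every $\ell$, and

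$$u^\top\Theta(\zeta)g=1/\omega_{j\zeta_j}.$$

Take $Y_j=2\kappa^3ug^\top$. Since $u=\omega_{j0}^{-1/2}W_0^{-1}e_j$, we have $|u||g|\le2\kappa^2$. Finally, the reciprocals of the variances differ pairwise by at least $\kappa^{-3}$. ∎

### A.2 Proof of Theorem 1

Since $\widehat\Sigma_0=I$, condition (D1) allows us to apply Lemma 1. The *true labeling* of node $j$ assigns to environment $k$ the rank, from $0$ to $m$, of $1/\omega_{j\zeta_j^k}$ among the node's reciprocal variances. By (D1), (D2) and Lemma 1(3), it is accepted with witness matrix $Y_j$. We use that witness in the analysis.

**From frequencies to probabilities.** Let $\chi$ be accepted with witness $(Y,y)$. Draw a fresh $\zeta$ from the product law in Assumption 2. Put

$$F=\langle Y,\Theta(\zeta)\rangle=\sum_jf_j(\zeta_j),$$

and let $\chi^*$ be the index of a value $y_a$ nearest to $F$. By (2) and (D1), $|F(\zeta^k)-y_{\chi(k)}|\le2R\eta$ for $k\le K_0$. By Lemma 1(2), $F$ and all $y_a$ are $O(1)$.

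Consider a product of at most $2m+2$ such functions $F$. On expanding it, each term depends on at most $2m+2$ nodes, and the supremum norms of the terms sum to $O(1)$. By (D2), its mean over the first $K_0$ environments is within $O(\eta)$ of its expectation.

Apply this to the polynomial $\prod_a(F-y_a)^2$. Its empirical mean is $O(\eta^2)$, and it is at least $4^{-m}(F-y_{\chi^*})^2$. Therefore

$$\mathbb E(F-y_{\chi^*})^2\lesssim\eta.\tag{6}$$

Let $p_a$ be the polynomial of degree $m$ with $p_a(y_b)=1\{a=b\}$. Its coefficients are $O(1)$. Thus $p_a(F(\zeta^k))=1\{\chi(k)=a\}+O(\eta)$, while (6) gives $\mathbb E|p_a(F)-1\{\chi^*=a\}|\lesssim\sqrt\eta$. Comparing the empirical mean and expectation of a product of two such polynomials shows that any two accepted labelings satisfy

$$\mathrm{fr}(\chi=a,\chi'=b)=\Pr(\chi^*=a,\chi'^*=b)+O(\sqrt\eta).\tag{7}$$

In particular, each value of $\chi^*$ has probability $\gtrsim1$. Taking $\chi'$ to be a true labeling shows that (7) also holds for the pair $(\chi,\zeta_j)$.

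For a given node $j$, write $F^{(\ell)}=F-f_j(\zeta_j)+f_j(\ell)$. By independence, its law is that of $F$ given $\zeta_j=\ell$.

**Claim A.** *Let $\chi$ be accepted and $\sqrt\eta\le\theta\le\eta^{1/8}$. If $\mathrm{fr}(\zeta_j=\ell,\chi\ne a)\le\theta$, then $\mathrm{fr}(\chi\ne\phi(\zeta_j))\lesssim\theta$ for some bijection $\phi$ with $\phi(\ell)=a$.*

By (6), (7) and $\pi_{j\ell}\ge1/\kappa$, we have $\mathbb E|F^{(\ell)}-y_a|\lesssim\theta$. With $\psi(r)=y_a+f_j(r)-f_j(\ell)$, this gives $\mathbb E|y_{\chi^*}-\psi(\zeta_j)|\lesssim\theta$. Let $\phi(r)$ index a value nearest to $\psi(r)$, so that $\phi(\ell)=a$. The values $y_b$ are at least $1$ apart, so Markov's inequality gives $\Pr(\chi^*\ne\phi(\zeta_j))\lesssim\theta$. Each value of $\chi^*$ has probability $\gtrsim1$, so $\phi$ is onto and hence bijective. Now apply (7).

**Claim B.** *For each accepted $\chi$ there are $j,\ell,a$ with $\mathrm{fr}(\chi=a,\zeta_j\ne\ell)\lesssim\sqrt\eta$.*

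By (6) and (7), $\sum_j\mathrm{Var}f_j(\zeta_j)=\mathrm{Var}F\gtrsim1$. Together with Lemma 1(2), this gives a node $j$ with $\max f_j-\min f_j\ge c_0\gtrsim1$.

We next show that the maximum or the minimum of $f_j$ is separated from its values at all other states by some $c_1\gtrsim1$. For $\ell\ge1$ we have $f_j(\ell)=t/\omega_{j\ell}$, where $t=f_j(1)$.

- If $m=1$ or $|t|\le c_0/(2\kappa)$, these $m$ values span an interval of length at most $c_0/2$. Then $f_j(0)$ is the required extreme.
- Otherwise they differ pairwise by at least $c_0/(2\kappa^4)$. Then an endpoint of their range farthest from $f_j(0)$ is the required extreme.

Suppose it is the maximum, attained at $\ell$. The other case is symmetric. If $\chi^*=m$ and $\zeta_j\ne\ell$, then $F^{(\ell)}\ge F+c_1$. So either $|F-y_{\chi^*}|\ge c_1/2$ or $F^{(\ell)}\ge y_m+c_1/2$. Both events have probability $O(\eta)$ by (6). The claim follows from (7), with $a=m$.

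**Correctness of step (i).** Suppose the first inequality in (3) holds with $\chi$ a true labeling. Claim A, applied to $\chi'$ with $\theta=\eta^{1/4}$, shows that the second frequency is $O(\eta^{1/4})$. Hence true labelings survive.

Conversely, let $\chi$ survive, and take $j,\ell,a$ from Claim B. The first inequality in (3) holds with $\chi'$ the true labeling of $j$. The second must then fail, so $\mathrm{fr}(\zeta_j=\ell,\chi\ne a)\le\eta^{1/8}$. By Claim A, $\chi$ agrees with a renaming of $\zeta_j$ outside frequency $O(\eta^{1/8})$.

By (D2), the states of different nodes disagree with frequency $\gtrsim1$ under every renaming. Step (i) therefore returns exactly one representative per node.

**Correctness of step (ii).** Rename the labels of the representative of node $j$ to match $\zeta_j$, and put $D_{ab}=w_{jb}w_{jb}^\top-w_{ja}w_{ja}^\top$. By (1) and (D2), the mean of $\Theta_k$ over $\{1\le k\le K_0:\zeta_j^k=b\}$ is

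$$w_{jb}w_{jb}^\top+\sum_r\sum_{i\ne j}\{\pi_{ir}+O(\eta)\}w_{ir}w_{ir}^\top .$$

The error terms have total spectral norm $O(\eta)$, because

$$\Big\|\sum_ix_iw_{ir}w_{ir}^\top\Big\|\le\|W_r\|^2\max_i|x_i|.\tag{8}$$

Replacing $\zeta_j$ by $\chi$ and $\Theta_k$ by $\widehat\Theta_k$ costs $O(\eta^{1/8})$. Rank-two truncation at most doubles the error. Thus $\|\widehat D_{ab}-D_{ab}\|\lesssim\eta^{1/8}$. Since both matrices have rank at most two,

$$\|\widehat\Sigma_k\widehat D_{ab}-\Sigma_kD_{ab}\|_*\lesssim\eta^{1/8}\qquad(0\le k\le K).\tag{9}$$

If $\zeta_j^k=a$, then $\Theta_k+D_{ab}$ is the precision matrix obtained by switching node $j$ to state $b$. By (5) and $\det(I-A_\zeta)=1$, we get $\det(I+\Sigma_kD_{ab})=\omega_{ja}/\omega_{jb}$. A matrix $M$ of rank at most two satisfies

$$\det(I+M)=1+\mathrm{tr}M+\tfrac12\{(\mathrm{tr}M)^2-\mathrm{tr}(M^2)\}.$$

Most environments in $\{\chi=a\}$ have state $a$, so (9) gives $\widehat\tau_{ab}=\omega_{ja}/\omega_{jb}+O(\eta^{1/8})$.

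The left side of (4) minus the right side is therefore $\lambda_b-\lambda_a+O(\eta^{1/8})$, where $\lambda_b=w_{jb}^\top\Sigma_kw_{jb}+\log\omega_{jb}$. Suppose the true state is $a$. Then $\omega_{jb}^{1/2}w_{jb}^\top X$ is $\omega_{ja}^{1/2}\xi_j$ plus a function of the parents of $j$, which are independent of $\xi_j$. For $b\ne a$ and $x=\omega_{ja}/\omega_{jb}$, it follows that

$$\lambda_b-\lambda_a\ge x-1-\log x\gtrsim1.$$

So the true state, and no other, satisfies (4). Environment $0$ identifies state $0$, and the ratios $\widehat\tau_{ab}$ order the other states correctly. ∎

### A.3 Proof of Theorem 2

We use a standard eigenvector bound.

**Lemma 2.** *Let $w\ne0$, and let $E$ be symmetric with $\|E\|\le|w|^2/4$. A top unit eigenvector $u$ of $ww^\top+E$ satisfies $\sin\angle(u,w)\le2|Ew|/|w|^3$.*

*Proof.* Its eigenvalue $\lambda$ is at least $3|w|^2/4$. If $P$ projects onto $w^\perp$, then $\lambda|Pu|=|PEu|\le\|E\||Pu|+|Ew|/|w|$. Rearrange. ∎

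**One round of backfitting.** By Theorem 1 the recovered states are correct, and by (D1) we have $\varepsilon\le\eta$. Define

$$e(V)^2=\sum_{j,\ell}\min_\pm|v_{j\ell}\pm w_{j\ell}|^2.$$

Row signs affect neither $M_{j\ell}$ nor $\|V_\ell\|$. We may thus assume $e(V)^2=\sum_r\|\Delta_r\|_F^2$, where $\Delta_r=W_r-V_r$. Put $\Lambda^{\ell r}=\Gamma^{\ell r}-\Gamma^{1r}$, whose entries are $O(\eta)$ by (D2). By (1),

$$M_{j\ell}=w_{j\ell}w_{j\ell}^\top-w_{j1}w_{j1}^\top+E_{j\ell},$$

where

$$E_{j\ell}=E'_{j\ell}+\sum_{r,i}\Lambda^{\ell r}_{ji}\big(w_{ir}w_{ir}^\top-v_{ir}v_{ir}^\top\big),\qquad\|E'_{j\ell}\|\le2\varepsilon .$$

Since $\|V_r\|\le R$ in every round, (8) and its analogue for $V_r$ give $\|E_{j\ell}\|\lesssim\eta$.

We need a sharper bound in the direction $w_{j\ell}$. Use $ww^\top-vv^\top=(w-v)w^\top+v(w-v)^\top$. The matrix whose row $j$ is $\{(E_{j\ell}-E'_{j\ell})w_{j\ell}\}^\top$ then equals

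$$\sum_r\Big[\big\{\Lambda^{\ell r}\circ(W_\ell W_r^\top)\big\}\Delta_r+\big\{\Lambda^{\ell r}\circ(W_\ell\Delta_r^\top)\big\}V_r\Big].$$

The first term has Frobenius norm at most $2\eta\|\Delta_r\|_F$ by (D3). The second has Frobenius norm at most $R^2\max_{j,i}|\Lambda^{\ell r}_{ji}|\,\|\Delta_r\|_F$. Therefore

$$\Big(\sum_j|E_{j\ell}w_{j\ell}|^2\Big)^{1/2}\lesssim\eta\,e(V)+\sqrt d\,\varepsilon .\tag{10}$$

Let $\widetilde e_{j\ell}=\min_\pm|\widetilde v_{j\ell}\pm w_{j\ell}|$. The leading term of $M_{j2}$ is $(1-\omega_{j2})w_{j2}w_{j2}^\top$, with $1-\omega_{j2}\ge1/\kappa$, and the vectors $w_{j1},\dots,w_{jm}$ are parallel. The true vectors obey $w_{j\ell}^\top(\mathrm{Av}_{j\ell}\Sigma_k)w_{j\ell}=1$. The scaling map $(u,S)\mapsto u/(u^\top Su)^{1/2}$ is Lipschitz for unit $u$ and for $S$ with eigenvalues $\asymp1$. Lemma 2 therefore gives

$$\widetilde e_{j\ell}\lesssim|E_{j2}w_{j2}|+\varepsilon\lesssim\eta\qquad(\ell\ge1).\tag{11}$$

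The matrix $M_{j0}+\widetilde v_{j1}\widetilde v_{j1}^\top$ differs from $w_{j0}w_{j0}^\top+E_{j0}$ by $O(\widetilde e_{j1})$ in spectral norm. Hence

$$\widetilde e_{j0}\lesssim|E_{j0}w_{j0}|+\widetilde e_{j1}+\varepsilon\lesssim\eta.\tag{12}$$

Capping singular values is the Frobenius projection onto the convex set $\{\|V\|\le R\}$. This set contains $W_\ell$ with any choice of row signs, so capping cannot increase the error. By (10)–(12),

$$e(V^{\rm new})\le C\eta\,e(V)+C\sqrt d\,\varepsilon .$$

Take $C\eta\le1/2$. Initially $e(V)\lesssim\sqrt d$, so finally $e(V)\lesssim\sqrt d(\varepsilon+1/N)$. Since $W_1=H$ and $\|G\|\le R$, this bounds $L_H$.

**Edge weights.** Row signs of $V_0$ do not affect $\widehat A$, and those of $V_1$ are absorbed by $\Pi$. Let $B=W_0H^{-1}=\Omega_0^{-1/2}(I-A)$. The matrix $\overline V_1$ is nearest to $V_1$ in Frobenius norm among matrices with all singular values at least $1/R$. Hence $\|\overline V_1-H\|_F\le2e(V)$. The identity

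$$\widehat B-B=\{V_0-W_0+B(H-\overline V_1)\}\overline V_1^{-1}$$

gives $\|\widehat B-B\|_F\lesssim e(V)$.

For $i\neq j$ we have $A_{ji}=-B_{ji}/B_{jj}$. Also $B_{jj}\ge2/R$, and the rows of $A$ and $B$ have norm $O(1)$. If $|\widehat B_{jj}|\ge1/R$, the error in row $j$ of $\widehat A$ is therefore at most a constant times the error in row $j$ of $\widehat B$. Otherwise the latter error is at least $1/R$, and the same bound holds. Summing over rows bounds $L_A$.

**The graph.** Let $b_j^\top$ be row $j$ of $B$, so that $w_{j0}=H^\top b_j$. We have $|b_j|^2\le\kappa^3$, and the nonzero entries of $b_j$ have magnitude at least $\beta/\sqrt\kappa$. Thus $\sum_i|b_{ji}|\le R/\beta$, and $b_j$ is feasible in step (iv). After aligning signs, (11) and (12) show that the objective at every feasible $b$ equals $|H^\top(b_j-b)|+O(\eta/\beta)$. Hence $|\widehat b_j-b_j|\lesssim\eta/\beta$, and thresholding is exact when $\eta\le c\beta^2$. ∎

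### A.4 Proof of Theorem 3

We use three published results.

- **(a)** If $n\ge d+t$, the sample covariance of $n$ independent $N(0,I_d)$ vectors is within $C\{(d+t)/n\}^{1/2}$ of $I$ in spectral norm, with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).
- **(b)** For $x\le b$, the mean of $K$ independent centered $d\times d$ matrices of norm at most $b$ has norm above $x$ with probability at most $2d\exp\{-Kx^2/(3b^2)\}$ (Tropp, 2012, Theorem 1.6).
- **(c)** If $S$ is a $d\times d$ Wishart matrix with $n\geq d$ degrees of freedom and scale $\Sigma$, then $x^\top\Sigma^{-1}x/x^\top S^{-1}x\sim\chi^2_{n-d+1}$ for fixed $x\ne0$ (Muirhead, 1982, Theorem 3.2.12).

Each of the five events considered below has failure probability at most $\delta/5$ when $C_1$ is large in terms of $\kappa$ and $\eta$.

**Conditions (D1)–(D3).** By (a), condition (D1) holds for $k=0$. Condition on such an observational sample. The matrices $W_\ell$ are now fixed and Lemma 1 applies, while the design keeps its original law. The rest of (D1) follows from (a) and a union bound over $k$. Condition (D2) follows from Hoeffding's inequality and a union bound over $d^{O(1)}$ patterns.

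For (D3), let $J$ be $W_tW_r^\top$ with its diagonal removed. Consider

$$\frac1K\sum_{k=1}^K\mathrm{diag}_j\big(1\{\zeta_j^k=\ell\}\big)\;J\;\mathrm{diag}_i\big(1\{\zeta_i^k=r\}-\pi_{ir}\big).$$

The summands are independent and have norm $O(1)$. They are centered, because $J$ has zero diagonal and different nodes are independent. Dividing row $j$ by the frequency of $\{\zeta_j=\ell\}$ gives $\Gamma^{\ell r}\circ(W_tW_r^\top)$. These frequencies are $\gtrsim1$ by (D2), so (b) gives (D3).

**The pooled error.** Condition also on a design satisfying (D2). For a fixed unit vector $x$, result (c) gives

$$x^\top\widehat\Theta_kx=U_k\,x^\top\Theta_kx,\qquad U_k\sim\frac{n-d-1}{\chi^2_{n-d+1}},\qquad\mathbb EU_k=1.$$

On (D1) we have $U_k\le2$, so it suffices to control the independent variables $\min(U_k,2)-1$. Chi-square tail bounds show that they are sub-Gaussian with parameter $O(n^{-1/2})$. Their means have magnitude at most $\{\mathbb EU_k^2\Pr(U_k>2)\}^{1/2}\lesssim e^{-cn}$. This is $O(N^{-1/2})$ because $n\ge C_1\log K$.

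Each average $\mathrm{Av}_{j\ell}$ has $\gtrsim K$ terms. Apply the sub-Gaussian tail bound, with a union bound over $j$, $\ell$ and a $1/4$-net of the sphere of size $9^d$. This gives

$$\max_{j,\ell}\|\mathrm{Av}_{j\ell}(\widehat\Theta_k-\Theta_k)\|^2\lesssim\frac{d+\log(1/\delta)}N.$$

Bernstein's inequality gives the same bound for the covariances, since $x^\top\widehat\Sigma_kx/x^\top\Sigma_kx\sim\chi^2_n/n$. This bounds $\varepsilon^2$, and Theorems 1 and 2 apply.

**Running time.** There are $(m+1)^{K_0}=(d/\delta)^{O(1)}$ labelings. A true labeling satisfies all constraints in (2) with constant slack. Its feasible set is therefore bounded and contains a Euclidean ball of radius $d^{-O(1)}$, so the ellipsoid method finds a witness in polynomial time. Failure to find witnesses for other labelings is harmless, since §A.2 uses only that true labelings are accepted and that accepted labelings have witnesses. The remaining steps are pairwise comparisons and standard matrix computations. ∎

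### A.5 Proof of Theorem 4

It suffices to take $p=d$, padding with zeros otherwise. Give every node the variances $\omega_{j0}=2$ and $\omega_{j\ell}=(m+1-\ell)/m$ for $\ell\geq1$. Any acyclic $A$ with $\|A\|\le1/2$ then satisfies Assumption 1. For centered Gaussian laws whose covariances have eigenvalues $\asymp1$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}\lesssim\|\Sigma-\Sigma'\|_F^2\asymp\|\Theta-\Theta'\|_F^2 .$$

Our divergence bounds hold for each realization of the design, and hence for the joint law of design and data.

We use two standard inequalities (Tsybakov, 2009). By Fano's inequality, a test among $M$ laws with pairwise divergences at most $b$ has worst-case error probability at least $1-(b+\log2)/\log M$. By Assouad's lemma, for laws indexed by $\{\pm\}^q$ whose neighbors are within total variation $v$, the worst-case expected Hamming error is at least $q(1-v)/2$.

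**A packing.** Let $D=d(d-1)/2$, and consider either the skew-symmetric or the strictly lower triangular matrices. Under independent standard Gaussian coordinates, the set $\{\|S\|\le C\sqrt d\}$ has probability at least $1/2$. A Frobenius ball of radius $c_2d$ has probability at most $(Cc_2)^D$, by bounding the density. There are $2^dd!\le8^D$ signed permutations. For small $c_2$, greedy selection followed by rescaling therefore gives, for any $\rho>0$, at least $e^{4D}$ matrices with

$$\|S\|\le\rho,\qquad\min_\Pi\|\Pi S\Pi^\top-S'\|_F\gtrsim\rho\sqrt d\quad(S\ne S').$$

**Part 1.** Take $A=0$, $\rho\le1/16$, and the orthogonal matrices $G=2(I-S)^{-1}-I$, with $S$ in the skew-symmetric packing. From

$$G-G'=2(I-S)^{-1}(S-S')(I-S')^{-1}$$

we get $\|G-G'\|\le4\rho$ and $\|G-G'\|_F\gtrsim\rho\sqrt d$. The diagonal entries of $G^\top G'$ are at least $3/4$, so its nearest signed permutation is the identity. Since $\|\Pi\widehat HG-I\|_F=\|\widehat H-\Pi^\top G^\top\|_F$, no estimate has $L_H<c\rho^2$ for two members of the family.

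The covariance in state $\zeta$ is $2I+G\,\mathrm{diag}(\omega_{j\zeta_j}-2)\,G^\top$. The diagonal matrix has Frobenius norm $O(\sqrt s)$, so the total divergence is $O(Ns\rho^2)$. Choose $\rho^2=c\min\{1,d^2/(sN)\}$ so that this is at most $D$, and apply Fano's inequality.

**Part 2.** Take $G=I$, and let $A$ range over the triangular packing. No estimate has $L_A<c\rho^2$ for two members. By (5), the total divergence is $O(N\|A-A'\|_F^2)=O(Nd\rho^2)$. Choose $\rho^2=c\min\{1,d/N\}$ and apply Fano's inequality.

**Part 3.** The nodes have at most $d/2$ distinct state patterns across environments. Hence there are at least $d/4$ disjoint pairs of nodes with equal patterns. Let $U$ rotate each pair by $\pi/4$, so that $\min_\Pi\|U-\Pi\|_F^2\gtrsim d$. With $A=0$ and $G$ orthogonal, the mixing matrices $G$ and $GU$ give the same law in every environment, and no estimate has $L_H<c$ for both. Draw $G$ from the Haar measure. By invariance, the average probability of $L_H\ge c$ is at least $1/2$, so the same holds for some fixed $G$.

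**Part 4.** First let $d=2$. Model $+$ has the edge $1\to2$ with weight $a$, and model $-$ has the edge $2\to1$ with weight $a$. Their unmixing matrices are

$$H^+=\begin{pmatrix}1&0\\-a&1\end{pmatrix},\qquad H^-=\begin{pmatrix}1&-a\\0&1\end{pmatrix}.$$

Write $t_j=\omega_{j\zeta_j}\in\{1,2\}$. In model $+$, the vectors in (1) are $t_1^{-1/2}(1,0)^\top$ and $t_2^{-1/2}(-t_2a,1)^\top$. By symmetry,

$$\Theta^+(\zeta)=\begin{pmatrix}1/t_1+t_2a^2&-a\\-a&1/t_2\end{pmatrix},\qquad \Theta^-(\zeta)=\begin{pmatrix}1/t_1&-a\\-a&1/t_2+t_1a^2\end{pmatrix}.$$

These differ by $O(a^2)$ in every state, so the total divergence is $O(Na^4)$. For $a=cN^{-1/4}$, Pinsker's inequality makes the total variation distance at most $1/10$.

For general $d$, take $q=\lfloor d/2\rfloor$ independent blocks with signs $\sigma\in\{\pm\}^q$, adding an isolated node if $d$ is odd. Let $\mathrm{dist}(H,H')=\min_\Pi\|\Pi H-H'\|_F$. Row $j$ of each $H_\sigma$ is within $a$ of $e_j^\top$, so for small $a$,

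$$\mathrm{dist}(H_\sigma,H_{\sigma'})^2=2a^2\,\mathrm{Ham}(\sigma,\sigma'),$$

where $\mathrm{Ham}$ is the Hamming distance. Let $\widehat\sigma$ minimize $\mathrm{dist}(\widehat H,H_{\widehat\sigma})$. The triangle inequality and $\|H_\sigma\|\le2$ give $L_H\gtrsim a^2\,\mathrm{Ham}(\widehat\sigma,\sigma)/d$.

By Assouad's lemma, the expected Hamming error is at least $0.45q$ for some $\sigma$. Since this error never exceeds $q$, it is at least $q/8$ with probability greater than $1/3$. On that event, $L_H\gtrsim a^2\asymp N^{-1/2}$. ∎
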